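\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}

\title{\LARGE \bf A lower bound for exact Riccati reformulations\\ of KYP semi-definite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

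\begin{abstract}
Gramlich, Holicki, Scherer and Ebenbauer solve Kalman-Yakubovich-Popov (KYP) semi-definite programs by replacing the $n\times n$ Lyapunov matrix $P$ with a Riccati solution, which leaves only the multipliers as decision variables. Their solver admits the constraint $P\succ0$ and a cost $-\trace\Sigma P$ with $\Sigma\succeq0$. We determine, up to a logarithmic factor, the worst-case price of two exact extensions. If $\Sigma$ has $k$ negative eigenvalues, then $nk$ additional multipliers suffice. Conversely, for large $n$ and every rational $\Sigma$ with at least $k$ eigenvalues of each sign, there is a hard rational instance with $n$ inputs and two multipliers. Any finite computation of its exact optimal value by arithmetic, polynomial roots and calls to the solver needs a polynomial of degree $2^{\Omega(nk)}$, or a call with $\Omega(nk/\log n)$ multipliers or matrix rows. For $\Sigma=I$ and the constraint $0\prec P\prec I$, the same holds with $n^2$ in place of $nk$. These bounds do not restrict iterative methods.
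\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

We write $\bbS^n$ for the real symmetric $n\times n$ matrices, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\log$ for the binary logarithm. Our subject is the semi-definite program (SDP)
\begin{subequations}
\label{eq:core}
\begin{align}
&\minimize_{\lambda\in\bbR^p,\,P\in\bbS^n}~~c^\top\lambda-\trace\Sigma P\\
&\mathrm{s.t.}~
\begin{pmatrix}A^\top P+PA+Q(\lambda)&PB+S(\lambda)\\ B^\top P+S(\lambda)^\top&R(\lambda)\end{pmatrix}\prec0,\label{eq:kyp}\\
&\hspace{7mm}N(\lambda)\succ0,\label{eq:mult}\\
&\hspace{7mm}P\succ0.\label{eq:pos}
\end{align}
\end{subequations}
The pair $(A,B)$ is controllable, with $n$ states and $m$ inputs. The matrices $Q,S,R,N$ depend affinely on the multipliers $\lambda$, and $N$ has order $r$. We set $s:=n+m+r$ and call the infimum of the cost the optimal value. An instance is \emph{standard} if its optimal value is finite and $\Sigma\succeq0$.

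A general-purpose solver treats the entries of $P$ as unknowns and spends on the order of $n^6$ operations per Newton step. Building on \cite{KM}, Gramlich, Holicki, Scherer and Ebenbauer \cite{GHSE} remove $P$ from standard instances and reach order $n^3$ for fixed $p$. Their argument uses that both the cost and \eqref{eq:pos} favor large $P$. It breaks down for an indefinite $\Sigma$ and for an upper bound on $P$, such as a bound on its condition number requires. One may still hope to recover these cases by adding some states and multipliers, or by calling the solver several times. The dual method of \cite{VBWHR} does admit any $\Sigma$. However, it keeps $nm+m(m+1)/2$ variables, and $m\geq n$ in the robust synthesis problem of \cite{GHSE}.

That certain matrix inequalities in control resist a reduction to Riccati equations has been observed informally, for example in \cite{Scherer}. Rigorous obstructions to exact formulas come from algebraic degrees and Galois groups. This approach to optimization goes back to Bajaj \cite{Bajaj}, and the degree of generic SDPs is studied in \cite{NRS}. An exponential degree alone is not enough for our purpose, because a diagonal Riccati equation already produces a sum of $n$ square roots.

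The closest work in method is that of Fawzi and Safey El Din \cite{FS}. They bound the size of semi-definite lifts from below by comparing a degree with a B\'ezout number. They also show that suitable generic SDPs of order $n$ have degree $2^{\Omega(n^2)}$, and they ask for an explicit example. Their SDPs have on the order of $n^4$ generic coefficients, whereas \eqref{eq:core} has only $O(n^2)$ coefficients for $m=n$ and fixed $p,r$.

Here we show that a single KYP inequality reaches degree $2^{\Omega(nk)}$ once $\Sigma$ has $k$ eigenvalues of each sign, while standard instances have degree at most $2^ns^{O(p)}$. This gap yields a nearly tight lower bound for exact reformulations, and it also supplies the example requested in \cite{FS}. The main step is to degenerate the KYP inequality into the problem of finding a subspace on which four quadratic forms vanish.

\section{Problem statement}
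\label{sec:statement}

Let $P_+(\lambda)$ and $P_-(\lambda)$ be the solutions of
\[
A^\top P+PA+Q-(PB+S)R^{-1}(PB+S)^\top=0
\]
for which $A-BR^{-1}(PB+S)^\top$ has its spectrum in the open right and left half-plane, respectively. We use the following facts from \cite[Secs.~II--IV]{GHSE}.

\begin{lemma}
\label{lem:source}
For fixed $\lambda$, \eqref{eq:kyp} is solvable if and only if $R\prec0$ and $P_\pm$ exist. In this case every solution satisfies $P\preceq P_+$, and $P_+$ is a limit of solutions. For a standard instance, the feasible multipliers form an open convex set, on which
\begin{align*}
f&:=c^\top\lambda-\trace\Sigma P_+,\\
\beta&:=-\ln\big(\det N\,\det P_+\det(-R)\,\det(P_+-P_-)\big)
\end{align*}
are smooth and convex. The optimal value is $\inf f$, and $tf+\beta$ tends to infinity at the boundary for every $t>0$.
\end{lemma}

To avoid committing to a particular kind of reformulation, we treat the solver as an exact oracle that may be called any finite number of times.

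\begin{definition}
\label{def:scheme}
A \emph{Riccati scheme} is a finite computation that starts from the rational numbers and the data of a problem. Each step uses only numbers that are already known and is of one of the following types.
\begin{enumerate}
\item An arithmetic operation or a comparison. Its \emph{size} is zero.
\item The computation of all complex roots of a polynomial of degree $d\geq1$. Its size is $\log d$.
\item A call that returns the optimal value of a standard instance of any dimensions $\tilde n,\tilde m,\tilde r,\tilde p$. If the multipliers of all minimizing sequences have a common limit, this limit is returned too. The size is $\tilde n+\tilde p\log\tilde s$, where $\tilde s=\tilde n+\tilde m+\tilde r$.
\end{enumerate}
\end{definition}

The first two types cover eigenvalue problems as well as Riccati and Lyapunov equations. A standard instance with fixed $p$ and $m,r=O(n)$ is solved in one step of size $O(n)$. The following theorem is our main result. Its proof is completed in Section~\ref{sec:lower}.

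\begin{theorem}[Lower bound]
\label{thm:main}
There are absolute constants $\gamma>0$ and $n_0$ such that the following holds for $n\geq n_0$.
\begin{enumerate}
\item[(a)] Let $\Sigma\in\bbS^n$ be rational, with at least $k\geq1$ positive and at least $k$ negative eigenvalues. Then there is an instance of \eqref{eq:core} with this $\Sigma$, with $A=0$, $B=I$, $p=2$, $r=3$, rational data and finite optimal value, such that every Riccati scheme computing this value has a step of size at least $\gamma nk$.
\item[(b)] If $\Sigma=I$ and \eqref{eq:pos} is replaced by $0\prec P\prec I$, the same holds with the bound $\gamma n^2$.
\end{enumerate}
\end{theorem}

The constraint in (b) is equivalent to $(2P-I)^2\prec I$, which a Schur complement turns into an inequality of type \eqref{eq:kyp}. Hence (b) also applies to problems in which two KYP inequalities share a Lyapunov matrix.

\section{A reformulation for indefinite costs}
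\label{sec:upper}

We first show that Theorem~\ref{thm:main} is tight up to a factor $O(\log n)$. For (b), it suffices to declare all entries of $P$ to be multipliers, to move all constraints into \eqref{eq:mult} and to add a dummy state. For (a), only $k$ rows of $P$ need this treatment.

\begin{theorem}
\label{thm:reform}
Consider an instance of \eqref{eq:core} with finite optimal value in which $\Sigma$ has exactly $k<n$ negative eigenvalues. Steps of type 1) transform it into a standard instance with the same optimal value and with $\tilde n=n$, $\tilde m=m+2k$, $\tilde r=r$ and $\tilde p\leq p+nk$.
\end{theorem}

\begin{proof}
Symmetric Gaussian elimination gives state coordinates in which $\Sigma=\diag(\Sigma_1,\Sigma_2)$ with $0\preceq\Sigma_1\in\bbS^{n-k}$. Partition $A$ and $B$ accordingly and write
\[
P=\Pi+\diag(X_1,0),\qquad
\Pi=\begin{pmatrix}0&\Pi_{12}\\ \Pi_{12}^\top&\Pi_{22}\end{pmatrix}.
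\]
We regard the at most $nk$ free entries of $\Pi$ as multipliers. Then \eqref{eq:kyp} is a KYP inequality in $X_1$ for the pair $(A_{11},(A_{12}~B_1))$, which is controllable by the Hautus test. Let $X_+$ be its anti-stabilizing Riccati solution. Next, consider
\[
\begin{pmatrix}-I&X_2+I\\ X_2+I&-I\end{pmatrix}\prec0,\qquad X_2\in\bbS^k.
\]
This is a KYP inequality for the pair $(0,I)$ with anti-stabilizing solution $0$.

The direct sum of the two systems has a KYP inequality in a full matrix $X\in\bbS^n$. It is solvable exactly when the inequality in $X_1$ is, and its anti-stabilizing solution is $\diag(X_+,0)$. Substituting $X=\tilde P-\Pi$ gives an inequality of type \eqref{eq:kyp} with $\tilde P_+=\Pi+\diag(X_+,0)$. We impose $N(\lambda)\succ0$ and $\tilde P\succ0$ and use the cost
\[
c^\top\lambda-\trace\Sigma_2\Pi_{22}-\trace\big(\diag(\Sigma_1,0)\tilde P\big).
\]
Fix $(\lambda,\Pi)$. By Lemma~\ref{lem:source}, each of the two problems is feasible exactly when $N(\lambda)\succ0$, the inequality in $X_1$ is solvable and $\tilde P_+\succ0$. Both then have the infimum $c^\top\lambda-\trace\Sigma\tilde P_+$.
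\end{proof}

\section{The degree of standard instances}
\label{sec:standard}

To bound what one call can produce, we follow a regularized version of the central path of \cite{GHSE}. The point is to describe $P_\pm$ by $n$ unknowns instead of $n(n+1)$.

\begin{theorem}
\label{thm:standard}
There is an absolute constant $\kappa\geq1$ with the following property. If a standard instance has data in a field $\bbF\subset\bbR$, then each number returned by a step of type 3) is algebraic over $\bbF$ of degree at most $2^ns^{\kappa p}$.
\end{theorem}

\begin{proof}
We may assume that $\bbF$ is generated by the data, so that it is countable. By Lemma~\ref{lem:source}, $tf+\beta+\|\lambda\|^2$ has a unique minimizer $\lambda(t)$ for every $t>0$, and its Hessian is positive definite. Since $\beta+\|\lambda\|^2$ is bounded from below, comparison with any fixed feasible point shows that $f(\lambda(t))\to\inf f$ as $t\to\infty$.

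With $\bar A=A-BR^{-1}S^\top$, define the Hamiltonian matrix
\[
H(\lambda)=\begin{pmatrix}\bar A&-BR^{-1}B^\top\\ SR^{-1}S^\top-Q&-\bar A^\top\end{pmatrix}.
\]
Let $w$ be the monic polynomial whose roots are the $n$ eigenvalues of $H$ in the right half-plane. Then
\begin{equation}
\label{eq:factor}
(-1)^nw(z)w(-z)=\det(zI-H(\lambda)).
\end{equation}
Both sides are even and monic. Hence \eqref{eq:factor} consists of $n$ equations, which are quadratic in the $n$ free coefficients of $w$. Their Jacobian with respect to $w$ is invertible. Indeed, $w(z)$ and $w(-z)$ are coprime, so $\dot w(z)w(-z)+w(z)\dot w(-z)=0$ with $\deg\dot w<n$ forces $\dot w=0$.

Split $w(\pm H)=(U_\pm~V_\pm)$ into two blocks of $n$ columns. The kernel of this matrix is the graph of $P_\pm$. Therefore $V_\pm$ has full column rank and
\[
P_\pm=-(V_\pm^\top V_\pm)^{-1}V_\pm^\top U_\pm.
\]
The derivatives $\partial_{\lambda_i}P_\pm$ solve the nonsingular Lyapunov equations obtained by differentiating the Riccati equation. Thus $f$ and each component of the left-hand side of
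\begin{equation}
\label{eq:central}
\nabla\big(tf+\beta+\|\lambda\|^2\big)=0
\end{equation}
are rational functions of $(\lambda,w)$ over $\bbF(t)$. Each arises from a bounded number of matrix sums, products, inverses, traces and evaluations of $w$, on matrices of order at most $s^2$. If every matrix is written over a common denominator, each operation multiplies degrees by $O(s^2)$. After clearing denominators, which do not vanish at the point under consideration, \eqref{eq:factor} and \eqref{eq:central} have degree at most $e=s^{O(1)}$, and \eqref{eq:factor} is still quadratic in $w$.

The solution belonging to $\lambda(t)$ is nonsingular. Indeed, the Schur complement of the $w$-block in the Jacobian is the Hessian above, up to nonzero row factors. All its conjugates over $\bbF(t)$ are then nonsingular solutions too. By the two-homogeneous B\'ezout theorem \cite{MS}, their number is at most the coefficient of $x^py^n$ in $(ex+2y)^n(ex+ey)^p$. This coefficient is at most
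\[
2^ne^{2p}\binom{n+p}{p}\leq2^n\big(e^2(n+1)\big)^p\leq2^ns^{\kappa p}=:D
\]
for a suitable $\kappa$.

Let $g(t)$ be $f(\lambda(t))$ or an entry of $\lambda(t)$. This function is semialgebraic and hence analytic for large $t$. For every $t$ that is transcendental over $\bbF$, we have found a nonzero $\Phi\in\bbF[\tau,y]$ with $\deg_y\Phi\leq D$ and $\Phi(t,g(t))=0$. There are only countably many $\Phi$. So one of them serves uncountably many large $t$, and hence all large $t$. If $g(t)$ converges, then its limit is a root of the leading coefficient of $\Phi$ with respect to $\tau$.
\end{proof}

\section{The degree of the extended problems}
\label{sec:lower}

For $A=0$ and $B=I$, inequality \eqref{eq:kyp} reads $\calL(P)\prec M(\lambda)$, where $M$ is an arbitrary affine function and
\[
\calL(P):=\begin{pmatrix}0&P\\ P&0\end{pmatrix}.
\]
For $M\succ0$ and $\bar P\succ0$, we therefore study
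\begin{align*}
v_\Sigma(M)&:=\max\{\trace\Sigma P:\calL(P)\preceq M\},\\
u_\Sigma(M,\bar P)&:=\max\{\trace\Sigma P:\calL(P)\preceq M,~P\preceq\bar P\}.
\end{align*}
The point $P=0$ is strictly feasible, and feasible points satisfy $\|P\|\leq\|M\|$. Both functions are concave, continuous and semialgebraic.

A semialgebraic function $h(x)$ on an open set is analytic outside the zero set of a nonzero polynomial \cite{BCR}. On a ball where it is analytic, it is algebraic over $\bbR(x)$. Taking real and imaginary parts shows that it has the same degree over $\bbC(x)$. We write $\deg h$ for the largest of these degrees. The next lemma is proved in Appendix~\ref{app:calculus}.

\begin{lemma}
\label{lem:calculus}
Let $h$ be semialgebraic.
\begin{enumerate}
\item If $h(x,\eps)\to g(x)\in\bbR$ pointwise as $\eps\downarrow0$ and $\deg h(\cdot,\eps)\leq D$ for small $\eps>0$, then $\deg g\leq D$.
\item If $h$ is continuous and $\Xi$ is an affine map from an open semialgebraic set into its domain, then $\deg(h\circ\Xi)\leq\deg h$.
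\item On a ball where $h$ is analytic, $\bbC(x,\nabla h)=\bbC(x,h)$.
\item For independent vectors of variables $x_1,\dots,x_L$, the function $\sum_jh(x_j)$ has degree at least $(\deg h)^L$.
\end{enumerate}
\end{lemma}

To transfer degrees between SDPs, consider a linear space $\calV$ of symmetric matrices. For $M,C\succ0$, define
\begin{align*}
\phi_\calV(M,C)&:=\min\{\langle C,Z\rangle:Z\succeq0,~Z-M\in\calV\},\\
\delta(\calV)&:=\sup_{C\succ0}\deg\phi_\calV(\cdot,C).
\end{align*}
The function $\phi_\calV(\cdot,C)$ is convex and hence continuous. Strong duality takes the form
\begin{equation}
\label{eq:duality}
\phi_\calV(M,C)+\phi_{\calV^\perp}(C,M)=\langle M,C\rangle.
\end{equation}

We borrow some terms from matroid theory. To \emph{delete} a set of indices is to remove these rows and columns from all matrices in $\calV$. To \emph{contract} them is to keep only the matrices that vanish in these rows and columns, and then to delete the indices. We write $\calV'\leq\calV$ if $\calV'$ arises from $\calV$ by deletions, contractions and invertible congruences. Orthogonal complementation exchanges deletion and contraction. Hence $\calV'\leq\calV$ implies $\calV'^\perp\leq\calV^\perp$.

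\begin{lemma}
\label{lem:minor}
If $\calV'\leq\calV$, then $\delta(\calV')\leq\delta(\calV)$.
\end{lemma}

\begin{proof}
Congruences do not change $\delta$. If $\calV'$ arises by deleting the last indices, then
\[
\phi_{\calV'}(M,C)=\lim_{\eps\downarrow0}\phi_\calV\big(\diag(M,\eps^{-1}I),\diag(C,\eps^2I)\big).
\]
Indeed, the leading block of a feasible matrix on the right is feasible on the left, at no greater cost. Conversely, the value on the left is approached by matrices $M+Y_{11}\succ0$, where $Y_{11}$ is the leading block of some $Y\in\calV$. For small $\eps$, the matrix $\diag(M,\eps^{-1}I)+Y$ is feasible on the right, and its cost is larger only by $O(\eps)$.

If $\calV'$ arises by contraction, we apply this formula to $\calV^\perp$ and use \eqref{eq:duality}. This gives the same formula with $\eps^{-1}$ and $\eps^2$ exchanged. In both cases the claim follows from parts 1) and 2) of Lemma~\ref{lem:calculus}.
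\end{proof}

Let $\calK_b:=\{\calL(P):P\in\bbS^b\}$. If $C_{12}$ is the off-diagonal block of $C$, then
\begin{equation}
\label{eq:phiv}
\phi_{\calK_b}(M,C)=\langle C,M\rangle-v_{C_{12}+C_{12}^\top}(M).
\end{equation}
The next lemma shows that one KYP inequality can simulate several that share their matrix variable.

\begin{lemma}
\label{lem:copy}
Let $\calK_b^q:=\{I_q\otimes\calL(P):P\in\bbS^b\}$. Then $\calK_b^q\leq\calK_{(2q+3)b}^\perp$. In particular, $\calK_b\leq\calK_{5b}^\perp$ and $\calK_b^\perp\leq\calK_{5b}$.
\end{lemma}

\begin{proof}
Put $\theta=2q+3$. Let $E=(I_{\theta b}~0)$ and $F=(0~I_{\theta b})$ have $(\theta+1)b$ columns. The matrix obtained by stacking $E$ on $F$ has full column rank, so
\[
\{E^\top PF+F^\top PE:P\in\bbS^{\theta b}\}\leq\calK_{\theta b}.
\]
The orthogonal complement $\mathcal H$ of the space on the left therefore satisfies $\mathcal H\leq\calK_{\theta b}^\perp$. Number the $b\times b$ blocks from $0$ to $\theta$. Then $\mathcal H$ is defined by $X_{i,j+1}+X_{i+1,j}=0$ for $0\leq i,j<\theta$. Its elements are given by
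\[
X_{ij}=(-1)^iH_{i+j},\qquad H_l^\top=(-1)^lH_l.
\]
Delete block index $\theta-1$, and then contract the block indices $0$ and $\theta$. This forces $H_l=0$ exactly for $l\notin\{\theta-1,2\theta-1\}$. On the remaining block indices $1,\dots,2q+1$, only the arbitrary symmetric matrix $H_{2q+2}$ survives, on the antidiagonal. Now delete block index $q+1$ and pair $i$ with $2q+2-i$. A permutation and sign changes give $\calK_b^q$.

The last two claims follow by setting $q=1$ and taking complements.
\end{proof}

Four copies suffice to produce a large degree. We need the following count, which is derived from \cite{DM} in Appendix~\ref{app:fano}. As usual, \emph{general} means outside a proper algebraic subset.

\begin{lemma}
\label{lem:fano}
For $\ell\geq1$, four general quadratic forms on $\bbC^{3\ell+2}$ vanish simultaneously on a finite number $\nu_\ell$ of $\ell$-dimensional subspaces. There is an absolute constant $\gamma_0>0$ with $\nu_\ell\geq2^{\gamma_0\ell^2}$.
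\end{lemma}

\begin{lemma}
\label{lem:seed}
There is an absolute constant $\gamma_1>0$ such that $\delta(\calK_b)\geq2^{\gamma_1b^2}$ for all $b\geq1$.
\end{lemma}

\begin{proof}
Let $a=2\ell+2$ and
\[
\calT_\ell:=\left\{I_4\otimes\begin{pmatrix}0&T\\ T^\top&0\end{pmatrix}:T\in\bbR^{a\times\ell}\right\}.
\]
We first prove $\delta(\calT_\ell)\geq\nu_\ell$. For $0\prec G_i\in\bbS^a$ and $W_i\in\bbR^{a\times\ell}$, set
\[
\Psi_i(T)=(T+W_i)^\top G_i^{-1}(T+W_i),\qquad i=1,\dots,4.
\]
Since $a\ell=4\binom{\ell+1}{2}$, the map $\Psi=(\Psi_1,\dots,\Psi_4)$ acts between spaces of equal dimension. The equation $\Psi(T)=Y$ says that the four forms
\[
(x,y)\mapsto(x+W_iy)^\top G_i^{-1}(x+W_iy)-y^\top Y_iy
\]
vanish on the subspace $\{x=Ty\}$. As $(G,W,Y)$ varies, these forms fill a nonempty open set of real quadruples. For a general quadruple, all $\nu_\ell$ subspaces are such graphs, as a general change of coordinates shows. We can therefore fix real $G,W$ such that the general complex fiber of $\Psi$ has $\nu_\ell$ points.

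Choose a real $T_*$ at which the derivative $\Psi'(T_*)$ is invertible. Let $T(Y)$ be the local inverse of $\Psi$ near $Y_*=\Psi(T_*)$. Its entries generate an extension of $\bbC(Y)$ of degree $\nu_\ell$. The function $\langle\Gamma,T(Y)\rangle$ generates the same extension unless $\Gamma$ lies in a finite union of proper subspaces. We choose such a $\Gamma$ in the open set
\[
\{\Psi'(T_*)^*\Lambda:\Lambda_1,\dots,\Lambda_4\succ0\}\subset\bbR^{a\times\ell}.
\]
For $Y$ near $Y_*$, we still have $\Gamma=\Psi'(T(Y))^*\Lambda(Y)$ with $\Lambda_i(Y)\succ0$. If $\Psi_i(T)\preceq Y_i$ for all $i$, then $G_i\succ0$ gives
\[
\Psi_i'(T(Y))[T-T(Y)]\preceq\Psi_i(T)-Y_i\preceq0.
\]
Pairing with $\Lambda_i(Y)$ and summing shows that $T(Y)$ maximizes $\langle\Gamma,T\rangle$ subject to these four inequalities.

Since $\Psi$ is locally onto, there is a $T_0$ with $\Psi_i(T_0)\prec Y_i$ for all $i$ and all $Y$ near $Y_*$. For such $Y$ and large $\rho$, the matrices
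\begin{align*}
M(Y)&=\diag_{i=1}^4\begin{pmatrix}G_i&T_0+W_i\\ (T_0+W_i)^\top&Y_i\end{pmatrix},\\
C&=\rho I-I_4\otimes\begin{pmatrix}0&\Gamma\\ \Gamma^\top&0\end{pmatrix}
\end{align*}
are positive definite. Taking Schur complements yields
\[
\phi_{\calT_\ell}(M(Y),C)=\langle C,M(Y)\rangle-8\langle\Gamma,T(Y)-T_0\rangle.
\]
Part 2) of Lemma~\ref{lem:calculus} now gives $\delta(\calT_\ell)\geq\nu_\ell$.

Because $a+\ell\leq5\ell$, we can realize $T$ as an off-diagonal block of $P\in\bbS^{5\ell}$. Deletion and Lemma~\ref{lem:copy} give
\[
\calT_\ell\leq\calK_{5\ell}^4\leq\calK_{55\ell}^\perp\leq\calK_{275\ell}.
\]
Deletion also gives $\calK_b\leq\calK_{b+1}$. By Lemma~\ref{lem:minor}, $\delta(\calK_b)\geq\nu_{\lfloor b/275\rfloor}$ for $b\geq275$. For smaller $b$ we use $\delta(\calK_b)\geq\delta(\calK_1)\geq2$, which follows from $v_1(M)=M_{12}+\sqrt{M_{11}M_{22}}$.
\end{proof}

To pass from $k^2$ to $nk$, we place many subsystems on separate time scales. They can then share a cost matrix of rank at most $k$.

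\begin{theorem}
\label{thm:degree}
There is an absolute constant $\gamma_2>0$ such that:
\begin{enumerate}
\item[(a)] If $\Sigma\in\bbS^n$ has at least $k\geq1$ eigenvalues of each sign, then $\deg v_\Sigma\geq2^{\gamma_2nk}$.
\item[(b)] If $n\geq15$, then $\deg u_{I_n}\geq2^{\gamma_2n^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:phiv} and Lemma~\ref{lem:seed}, some $\Sigma_0\in\bbS^k$ satisfies $\deg v_{\Sigma_0}\geq2^{\gamma_1k^2}$. Let $L=\lfloor n/k\rfloor$, let $\mathbf 1\in\bbR^L$ be the vector of ones, and put
\[
\Sigma'=\diag(\mathbf 1\mathbf 1^\top\otimes\Sigma_0,\,0)\in\bbS^n.
\]
This matrix has rank at most $k$, so $\Sigma'=U\Sigma U^\top$ for some square $U$. For small $\eps>0$, the matrix $U_\eps=U+\eps I$ is invertible. The substitution $P\mapsto U_\eps^\top PU_\eps$ shows that $v_{U_\eps\Sigma U_\eps^\top}$ has the same degree as $v_\Sigma$. Letting $\eps\downarrow0$ gives $\deg v_{\Sigma'}\leq\deg v_\Sigma$.

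For $j=1,\dots,L$, take independent matrices
\[
M_j=\begin{pmatrix}X_j&W_j\\ W_j^\top&Y_j\end{pmatrix}\succ0
\]
of order $2k$. If $n>Lk$, add $M_{L+1}=I$ of order $2(n-Lk)$. Define
\[
M_\eps=\begin{pmatrix}\diag_j(\eps^jX_j)&\diag_j(W_j)\\ \diag_j(W_j^\top)&\diag_j(\eps^{-j}Y_j)\end{pmatrix}\succ0.
\]
Principal submatrices of $M_\eps-\calL(P)\succeq0$ show that $\calL(P_{jj})\preceq M_j$ and
\[
\|P_{ij}\|^2\leq\eps^{i-j}\|X_i\|\,\|Y_j\|\qquad\text{for }i>j.
\]
Conversely, every block diagonal $P$ with $\calL(P_{jj})\preceq M_j$ for all $j$ is feasible. Hence $v_{\Sigma'}(M_\eps)\to\sum_{j=1}^Lv_{\Sigma_0}(M_j)$. Lemma~\ref{lem:calculus} yields
\[
\deg v_\Sigma\geq2^{\gamma_1k^2L}\geq2^{\gamma_1nk/2}.
\]

(b) Let $b=\lfloor n/15\rfloor$. Let $J$ be the permutation matrix that cycles three blocks of $5b$ coordinates and fixes the others, and let $\calC=\{P\in\bbS^n:J^\top PJ=P\}$. Deleting all but two of these blocks leaves all symmetric matrices with two equal diagonal blocks. This space is the complement of $\{\diag(P,-P)\}$, so it is congruent to $\calK_{5b}^\perp$. Thus $\calK_b\leq\calC$ and $\delta(\calC)\geq2^{\gamma_1b^2}$.

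Now put
\[
U=\begin{pmatrix}I+J\\ I-J\end{pmatrix},\qquad
M_\eps=\eps I+\eps^{-2}\big(I-\tfrac14UU^\top\big).
\]
Then $U^\top U=4I$ and $U^\top\calL(P)U=2(P-J^\top PJ)$. We claim that, for all $C,\bar P\succ0$,
\begin{equation}
\label{eq:box}
\lim_{\eps\downarrow0}u_C(M_\eps,\bar P)=\langle C,\bar P\rangle-\phi_\calC(\bar P,C).
\end{equation}
The right-hand side is the maximum of $\trace CP$ over $P\in\calC$ with $P\preceq\bar P$. For fixed $P\in\calC$, split $M_\eps-\calL(P)$ along the range of $U$ and its complement. The diagonal blocks are $\eps I$ and $\eps^{-2}I+O(1)$, and the off-diagonal block is $O(1)$. So $\calL(P)\preceq M_\eps$ for small $\eps$.

Conversely, the maximizers on the left of \eqref{eq:box} are bounded, since $P\preceq\bar P$ and $\trace CP\geq0$. They satisfy $P-J^\top PJ\preceq2\eps I$. At an accumulation point, $P-J^\top PJ$ is negative semi-definite and has trace zero, so $P\in\calC$. This proves \eqref{eq:box}.

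Finally, $\deg u_C=\deg u_I$ by congruence. Lemma~\ref{lem:calculus} gives $\deg u_I\geq\delta(\calC)$.
\end{proof}

A large degree does not yet exclude a long sequence of small steps. The two multipliers in Theorem~\ref{thm:main} serve to turn it into a large simple factor of the Galois group. We use three classical theorems.
\begin{itemize}
\item[(B)] Bertini \cite{Jou}: under a dominant morphism from an irreducible complex variety to an affine space, the preimage of a general line is irreducible.
\item[(U)] Uniform position \cite[Ch.~III]{ACGH}: the intersection of an irreducible complex plane curve of degree $d$ with a generic line has the symmetric group $\mathfrak S_d$ as its Galois group.
\item[(H)] Hilbert \cite[Ch.~9]{Lang}: if $\Phi\in\bbQ[c_1,c_2,y]$ is irreducible over $\bbQ(c)$, then the points $c\in\bbQ^2$ at which $\Phi(c,\cdot)$ is irreducible with the same Galois group are dense in $\bbR^2$.
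\end{itemize}

\emph{Proof of Theorem~\ref{thm:main}:}
Let $h=v_\Sigma$ in case (a) and $h=u_I$ in case (b), and let $D=\deg h$. By Theorem~\ref{thm:degree}, we can choose $n_0$ so that $D\geq5$. Take a ball on which $h$ is analytic of degree $D$. We apply (B) to the irreducible hypersurface containing the graph of $h$ over this ball. It gives an affine map $\lambda_1\mapsto M(\lambda_1)$, or $\lambda_1\mapsto(M(\lambda_1),\bar P(\lambda_1))$, with rational coefficients that sends $[-1,1]$ into the ball and along which $h$ still has degree $D$. Let $g(\lambda_1)$ be the negative of this restriction. It is convex and analytic.

Consider the problem
\begin{equation}
\label{eq:hard}
\begin{aligned}
&\minimize~~c_1\lambda_1+c_2\lambda_2-\trace\Sigma P\\
&\mathrm{s.t.}~~\calL(P)\prec M(\lambda_1),~~
\begin{pmatrix}1&\lambda_1\\ \lambda_1&\lambda_2\end{pmatrix}\succ0,~~\lambda_2<1,
\end{aligned}
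\end{equation}
with the additional constraint $P\prec\bar P(\lambda_1)$ in case (b). For $c$ near $(-g'(0),1)$, its optimal value is
\[
\mu(c)=\min_{|\xi|<1}\big(c_1\xi+c_2\xi^2+g(\xi)\big).
\]
The minimizer $\xi(c)$ is analytic and satisfies
\[
g'(\xi)=-c_1-2c_2\xi,\qquad\nabla\mu=(\xi,\xi^2).
\]
By part 3) of Lemma~\ref{lem:calculus}, $\bbC(c,\mu)=\bbC(c,\xi)$ and $g'$ has degree $D$. The graph of $g'$ therefore lies on an irreducible plane curve of some degree $d\geq D$, and $\xi$ is the abscissa of an intersection of this curve with a generic line. By (U), the Galois closure of $\bbC(c,\mu)$ over $\bbC(c)$ has the group $\mathfrak S_d$.

The semialgebraic function $\mu$ is defined over $\bbQ$. It is therefore a root of an irreducible $\Phi\in\bbQ[c,y]$. Let $\mathfrak G$ be the Galois group of $\Phi$ over $\bbQ(c)$. The Galois group over $\bbC(c)$ is normal in $\mathfrak G$ and maps onto $\mathfrak S_d$. Hence the alternating group $\mathfrak A_d$ is a composition factor of $\mathfrak G$. By (H), we can fix a rational $c$ near $(-g'(0),1)$ such that the Galois closure $\bbE$ of $\bbQ(\mu(c))$ over $\bbQ$ has the group $\mathfrak G$.

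Next, we bring \eqref{eq:hard} into the required form. Its feasible matrices $P$ are bounded. For a large rational $\rho$, substitute $P=P'-\rho I$ in case (a). In case (b), substitute $P=\bar P(\lambda_1)+\rho(P'-I)$ and divide the cost and the KYP inequality by $\rho$. Then $P'\succ0$ holds automatically, and in case (b) the upper bound becomes $P'\prec I$. After dropping a constant from the cost, we have an instance as in the theorem. Its optimal value generates the field $\bbQ(\mu(c))$.

Suppose that a Riccati scheme computes this value with steps of size at most $\sigma$, and let $D_0=\lfloor2^{\kappa\sigma}\rfloor$. By Theorem~\ref{thm:standard}, each computed number has degree at most $D_0$ over the field generated by the preceding ones. Appending conjugates of this sequence gives a sequence with the same property that generates a field containing $\bbE$. By adjoining splitting fields one after the other, we obtain a tower
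\[
\bbQ=\bbF_0\subset\bbF_1\subset\dots\subset\bbF_l,\qquad\bbE\subset\bbF_l,
\]
in which each step is Galois of degree at most $D_0!$. The groups $\mathrm{Gal}(\bbE/\bbE\cap\bbF_i)$ form a subnormal series from $\mathfrak G$ to the trivial group, with factors of order at most $D_0!$. The Jordan-H\"older theorem gives $d!/2\leq D_0!$, and hence $D_0\geq d\geq D$. Thus $\sigma\geq\kappa^{-1}\log D$, and Theorem~\ref{thm:degree} completes the proof. {\hfill$\blacksquare$}

\section{On the complexity of exact reformulations}
\label{sec:complexity}

If a call has size $\tilde n+\tilde p\log\tilde s\geq\gamma nk$, then $\tilde s\geq\gamma nk/2$ or $\tilde p=\Omega(nk/\log n)$. With the dense linear algebra counted in \cite[Sec.~V]{GHSE}, a Newton step costs at least on the order of $\tilde s^3+\tilde p^3$ operations. For such a call this amounts to
\[
\Omega\big((nk/\log n)^3\big).
\]
If $k$ is proportional to $n$, or under the constraint $0\prec P\prec I$, this is the general-purpose cost $n^6$ up to a factor $\log^3n$.

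Penalty terms and regularization do not remove the obstruction as long as the dimensions stay fixed and the data enter affinely.

\begin{corollary}
\label{cor:approx}
Let $\Sigma$ be as in Theorem~\ref{thm:degree}(a), and fix dimensions with $\tilde n+\kappa\tilde p\log\tilde s<\gamma_2nk$. Then there are a ball $\calB$ of positive definite matrices and an $\eps_0>0$ with the following property. For every real affine map from $\calB$ to standard instances of these dimensions, the optimal value differs from $v_\Sigma(M)$ by more than $\eps_0$ at some $M\in\calB$.
\end{corollary}

\begin{proof}
Take a ball $\calB$ on which $v_\Sigma$ is analytic of maximal degree. Suppose that for every $\eps>0$ some map has error at most $\eps$. This is a semialgebraic condition on $\eps$ and the coefficients of the map, so we can choose the coefficients semialgebraically in $\eps$. Let $h(M,\eps)$ be the resulting optimal value.

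Fix $\eps$ and let $\bbF$ be the field generated by the coefficients. Almost every $M$ has algebraically independent free entries over $\bbF$. For such $M$, Theorem~\ref{thm:standard} gives a nonzero $\Phi\in\bbF[M,y]$ with $\deg_y\Phi\leq2^{\tilde n}\tilde s^{\kappa\tilde p}$ that vanishes at $(M,h(M,\eps))$. On any ball where $h(\cdot,\eps)$ is analytic, one of these countably many relations holds on a set of positive measure, and hence everywhere. Part 1) of Lemma~\ref{lem:calculus} yields $\deg v_\Sigma\leq2^{\tilde n}\tilde s^{\kappa\tilde p}$, which contradicts Theorem~\ref{thm:degree}.
\end{proof}

These results are asymptotic. Our constants are poor, and Theorem~\ref{thm:main}(a) separates indefinite from standard instances only when $k$ exceeds a large constant. We estimate neither $\eps_0$ nor the bit length of the hard instances. We also prove nothing about methods whose number of steps grows with the required accuracy.

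\section{Application example: An explicit spectrahedron of high degree}
\label{sec:example}

For a spectrahedral convex body of order $n$, some nonzero polynomial of degree at most $2^{n^2}$ vanishes on the boundary of its polar \cite{FS}. An explicit body that requires degree $2^{\Omega(n^2)}$ is asked for in \cite[Sec.~5]{FS}. The dual of the KYP inequality provides one.

\begin{corollary}
Let $n=2k$ and $\Sigma=\diag(I_k,-I_k)$. Regard
\[
\mathcal Z=\{X\in\bbS^{2n}:X\succeq0,~\trace X=1,~X_{12}+X_{12}^\top\in\bbR\Sigma\}
\]
as a convex body in its affine hull, with origin $I/(2n)$. Every nonzero polynomial that vanishes on the boundary of its polar has degree at least $2^{\gamma_2n^2/2}$.
\end{corollary}

\begin{proof}
On the span of $\mathcal Z$, define the linear form $\tau$ by $X_{12}+X_{12}^\top=\tau(X)\Sigma$. Let $M\succ0$ and let $P$ attain $v_\Sigma(M)$. The linear form
\[
X\mapsto\langle M,X\rangle-v_\Sigma(M)\tau(X)=\langle M-\calL(P),X\rangle
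\]
is nonnegative on $\mathcal Z$. It vanishes at a dual optimal solution $X\succeq0$, for which $\tau(X)=1$. Hence it lies on the boundary of the dual cone of $\bbR_{\geq0}\mathcal Z$, which is the cone over the polar.

Homogenize the given polynomial and compose it with the surjective linear map $(M,y)\mapsto\langle M,\cdot\rangle-y\tau$. The result is a nonzero polynomial of the same degree that vanishes on the graph of $v_\Sigma$. Theorem~\ref{thm:degree}(a) gives the bound.
\end{proof}

\section{Conclusion}

For exact reformulations of problems with $n$ inputs, the monotonicity assumptions of \cite{GHSE} cannot be dropped cheaply. Up to a logarithmic factor, $k\leq n/2$ negative eigenvalues in the cost require an auxiliary problem of size $nk$ in the worst case, and an upper bound on the Lyapunov matrix requires size $n^2$. Both sizes are attained by returning entries of $P$ to the decision variables. We do not know whether the logarithm can be removed, or whether the bound on the number of multipliers persists for auxiliary problems with any polynomial number of states.

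\appendix

\subsection{Proof of Lemma~\ref{lem:calculus}}
\label{app:calculus}

The arguments are standard. A limit of normalized polynomials as in 1) is also used in \cite{FS}.

1) Take a ball on which $g$ is analytic. Let $h$ be analytic outside the zero set of the polynomial $\pi(x,\eps)=\eps^l(\pi_0(x)+O(\eps))$, where $\pi_0\neq0$. Choose a smaller closed ball $\calB$ on which $\pi_0$ has no zero. Then $h(\cdot,\eps)$ is analytic on $\calB$ for all small $\eps>0$.

Let $\Phi(x,\eps,y)\neq0$ be a polynomial that vanishes on the graph of $h$. For small $\eps>0$, the irreducible polynomial $\Phi_\eps(x,y)$ of $h(\cdot,\eps)$ on $\calB$ divides $\Phi(\cdot,\eps,\cdot)\neq0$. Its total degree is therefore bounded independently of $\eps$, and $\deg_y\Phi_\eps\leq D$. Normalize its coefficient vector and pass to a convergent subsequence. The limit $\Phi_0\neq0$ satisfies $\deg_y\Phi_0\leq D$ and $\Phi_0(x,g(x))=0$ on $\calB$, and hence on the original ball.

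2) Outside the zero set of some polynomial $\pi\neq0$, the function $h$ is analytic and locally satisfies one of finitely many equations of degree at most $\deg h$. Include their leading coefficients as factors of $\pi$. Fix $x_0$ and choose $\eta$ with $\pi(\Xi(x_0)+\eta)\neq0$. For small $\eps>0$, the polynomial $\pi(\Xi(\cdot)+\eps\eta)$ is nonzero. Hence $h(\Xi(\cdot)+\eps\eta)$ has degree at most $\deg h$ on a fixed small ball around $x_0$. Continuity and 1) give the claim.

3) Implicit differentiation shows that the entries of $\nabla h$ lie in $\bbC(x,h)$. The partial derivatives extend uniquely to the Galois closure of this field over $\bbC(x)$, so they commute with its automorphisms. If an automorphism $\chi$ fixes $\nabla h$, then $\chi h-h$ is a complex constant. Since $\chi$ has finite order, this constant is zero. Thus $h\in\bbC(x,\nabla h)$.

4) Let every $x_j$ range over a ball on which $h$ is analytic of degree $\deg h$. By 3), the sum generates the same extension of $\bbC(x_1,\dots,x_L)$ as $h(x_1),\dots,h(x_L)$ together. The graph of $h$ is Zariski dense in an irreducible complex hypersurface. The $L$-fold product of this hypersurface is irreducible, and our extension is its function field. Its degree is therefore $(\deg h)^L$. {\hfill$\blacksquare$}

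\subsection{Proof of Lemma~\ref{lem:fano}}
\label{app:fano}

We apply \cite[Thms.~2.1 and 4.3]{DM} to projective $(\ell-1)$-planes on four general quadrics in $\mathbb P^{3\ell+1}$. These theorems state that the planes form a nonempty reduced finite scheme, and that their number $\nu_\ell$ is the coefficient of $z_1^{3\ell+1}z_2^{3\ell}\cdots z_\ell^{2\ell+2}$ in
\[
V(z)\prod_{i\leq j}(z_i+z_j)^4,\qquad V(z):=\prod_{i<j}(z_i-z_j).
\]
The factors with $i=j$ show that $16^\ell$ divides $\nu_\ell$. In particular, $\nu_\ell\geq16^\ell$.

On the torus $|z_1|=\dots=|z_\ell|=1$, we have
\[
\prod_{i\leq j}(z_i+z_j)^4=16^\ell(z_1\cdots z_\ell)^{2\ell+2}\prod_{i<j}|z_i+z_j|^4.
\]
We extract the coefficient by integrating with respect to the normalized Haar measure, and we average over all permutations of the variables. This gives
\[
\nu_\ell=\frac{16^\ell}{\ell!}\int|F|^2,\qquad F(z):=V(z)\prod_{i<j}(z_i+z_j)^2.
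\]
The polynomial $F$ has at most $(3\ell)^\ell$ monomials. By Parseval's identity and the Cauchy-Schwarz inequality, $\int|F|^2\geq(3\ell)^{-\ell}|F(\zeta)|^2$ for every point $\zeta$ of the torus.

Choose $\zeta_j=\exp(\mathrm{i}\pi j/\ell)$. The numbers $\zeta_j^2$ are the $\ell$-th roots of unity, so $\prod_{i<j}|\zeta_i^2-\zeta_j^2|=\ell^{\ell/2}\geq1$. Consequently,
\begin{align*}
|F(\zeta)|^2&=\prod_{i<j}|\zeta_i^2-\zeta_j^2|^3\,\frac{|\zeta_i+\zeta_j|}{|\zeta_i-\zeta_j|}
\geq\prod_{j=1}^{\ell-1}\Big(\cot\frac{\pi j}{2\ell}\Big)^{\ell-j}\\
&=\prod_{1\leq j<\ell/2}\Big(\cot\frac{\pi j}{2\ell}\Big)^{\ell-2j}
\geq2^{\lfloor\ell/4\rfloor\ell/2}.
\end{align*}
In the second line we paired $j$ with $\ell-j$. All remaining cotangents are at least $1$, and those with $j\leq\ell/4$ are at least $\cot(\pi/8)>2$. Hence $\log\nu_\ell\geq\ell^2/8-O(\ell\log\ell)$ as $\ell\to\infty$. Together with $\nu_\ell\geq16^\ell$, this proves the lemma. {\hfill$\blacksquare$}

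\end{document}
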